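\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Prune}{\textsc{Prune}}
\newcommand{\Repair}{\textsc{Repair}}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\Feat}{Feat}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rob}{rob}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

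\title{Sparsity, Spurious Correlation, and the Price of\\ Out-of-Distribution Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aaronson, Lee, and Li showed that a sparse hypothesis generalizes out of distribution if the training and test distributions overlap on the features of the ground truth together with those of the hypothesis. Their theorem is silent when the hypothesis has picked up a spurious feature, and that feature then shifts.

We give a learner that needs overlap only on the features of the ground truth. All other features may be correlated with the label during training and chosen adversarially during testing. The cost depends on a standard measure $\ell$ of how much the relevant features leak into the irrelevant ones during training. For a ground truth that uses $k$ of $n$ features, a base class of VC-dimension $d$, overlap $r$, and error $\epsilon$, we show that the worst-case sample complexity is, up to a constant factor,
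\[
\frac{d+k\log n}{r\epsilon}\cdot e^{\Theta(\sqrt{k\ell}\,+\,\ell)}.
\]
So a constant amount of spurious correlation costs a factor $e^{\Theta(\sqrt{k})}$. By contrast, a learner that actually discards the spurious features can need $e^{\Omega(k)}$ samples.
\end{abstract}

\section{Introduction}

In 1843, John Stuart Mill gave a recipe for telling causes from coincidences: observe a phenomenon under varied circumstances, and strike out each circumstance that can be absent while the phenomenon persists. The recipe does not say how much variety is needed, or for how long one has to watch. Machine learning has made both questions practical. If nine out of ten training photos of cows show grass, a classifier may come to rely on the grass. The tenth photo is evidence that it should not. How many photos does it take before the classifier can be trusted against \emph{any} background?

Aaronson, Lee, and Li \cite{ALL26} recently explained out-of-distribution (OOD) generalization in terms of sparsity. Suppose the ground truth $f$ applies a function from a class of VC-dimension $d$ to $k$ of the $n$ input features. Their main theorem \cite[Theorem 4]{ALL26} says that after
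\begin{equation}\label{eq:old}
O\!\left(\frac{d+k\log n}{r\epsilon}\log\frac{1}{\delta r\epsilon}\right)
\end{equation}
samples, with probability $1-\delta$, each consistent hypothesis $h$ of the same form has test error at most $\epsilon$, as long as the training and test distributions have overlap $r$ on $\Feat(f)\cup\Feat(h)$. Here $\Feat$ denotes the set of features that a function depends on.

The appearance of $\Feat(h)$ limits this guarantee. If $h$ looks at the grass, then the theorem applies only to tests that preserve the training relationship between cows and grass. The set of permitted tests is random, and is settled by whatever the learner happened to pick up. What one would like is a condition on $\Feat(f)$ alone.

There are two obstacles. The first is pointed out in \cite{ALL26}: even a feature that is constant during training can be used by some consistent hypothesis. So the learner must choose its hypothesis with care. The second is that if $x_2=x_1$ throughout training, then no learner can tell whether the label is $x_1$ or $x_2$. So the training distribution must supply some of Mill's variety. This leaves a quantitative question.

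\begin{question}\label{q:main}
If the irrelevant features are correlated with the relevant ones, but imperfectly, how many samples are needed to generalize to every test distribution that overlaps the training distribution on $\Feat(f)$?
\end{question}

We answer Question~\ref{q:main} with upper and lower bounds that agree up to the constant in an exponent.

\subsection{Our Approach}

We say that the training distribution has \emph{leakage} at most $\ell$ if any $k$ irrelevant features behave as follows. With probability $e^{-\ell}$ they are drawn without regard to the relevant features. The rest of the time they can do anything, including announce the label. The learner is not told which case occurred, or which features are irrelevant.

A small example shows what to expect. There are $k+b$ cow detectors. Each fires independently with probability $p$ on a cow, and never otherwise. The ground truth is the OR of $k$ of them, and the other $b$ are spurious. The spurious detectors all stay silent with probability at least $(1-p)^b$, so $\ell\approx bp$. The two kinds of detector look alike until we meet a cow that all $k$ genuine ones miss, which takes about $e^{kp}$ samples. Meanwhile, if $b$ is somewhat larger than $kp$, then a test distribution can forge a typical cow using only spurious detectors. Taking $b\approx kp$ gives $kp\approx\sqrt{k\ell}$, which suggests that $e^{\Omega(\sqrt{k\ell})}$ samples are needed.

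Our main work is to show that nothing worse can happen. We first learn an accurate sparse classifier, and then overwrite some of its inputs with values taken from other examples. Overwriting the irrelevant inputs increases the error by a factor $e^{O(\ell)}$. But other sets of inputs may look just as harmless, so it can take $k$ rounds, and a factor $e^{O(k\ell)}$, to be sure that the irrelevant ones are gone. We therefore overwrite only sets of more than $s$ inputs. This costs $e^{O(k\ell/s)}$ and leaves at most $s$ irrelevant inputs. We do not try to find those. Instead we list $e^{O(s)}$ guesses for a small fraction of the inputs that contains them, recurse on every \emph{pair} of guesses, and combine the answers so that one correct guess is enough. The costs balance at $s=\sqrt{k\ell}$, and their exponents decay geometrically down the recursion.

\subsection{Our Results}

\paragraph{Sparse hypotheses.}
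Our main result (Theorem~\ref{thm:main}) is a learner that takes an upper bound $\ell$ on the leakage and
\[
O\!\left(\frac{d+k\log(n/\delta)}{r\epsilon}\right)\cdot e^{O(\sqrt{k\ell}\,+\,\ell)}
\]
samples. It outputs a function $h$ of at most $k$ features, which has error at most $\epsilon$ simultaneously on all test distributions with overlap $r$ on $\Feat(f)$ alone. Even if the bound on the leakage is false, $h$ keeps the guarantee of \cite{ALL26} on $\Feat(f)\cup\Feat(h)$. For $\ell\le 1/k$ the sample size is no larger than \eqref{eq:old}, and saves the factor $\log(1/r\epsilon)$. The hypothesis need not come from the base class, and we make no claim about running time.

\paragraph{Optimality.}
For every $\ell$, the full product $e^{\Omega(\sqrt{k\ell}+\ell)}\cdot\Omega((d+k\log n)/(r\epsilon))$ is necessary for some base class (Theorem~\ref{thm:lower}). Moreover, the optimal rate is out of reach for feature selection. For $\ell\le1$, finding an accurate $h$ with $\Feat(h)\subseteq\Feat(f)$ can require $e^{\Omega(k\ell)}$ samples (Claim~\ref{cl:select}).

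\paragraph{Subspace juntas.}
The results of \cite{ALL26} carry over from sets of features to linear subspaces. Ours cannot: overlap on the true subspace alone is insufficient at every sample size, even for halfspaces in the plane (Claim~\ref{cl:subspace}).

\paragraph{Agnostic generalization.}
Our procedure treats the initial classifier as a black box and tolerates noisy labels. It gives an agnostic bound in which $\Feat(h)$ again plays no role (Theorem~\ref{thm:agnostic}). The factor $e^{\Theta(\sqrt{k\ell}+\ell)}$ now multiplies the optimal error, and this too is unavoidable.

\section{Related Work}

The closest work is \cite{ALL26}, whose model we adopt. It builds on the theory of domain adaptation, where test error is bounded using a discrepancy between distributions \cite{BBC10,MMR09} or a weight ratio \cite{BSU12}. Stavropoulos \cite{Sta26} recently sharpened the discrepancy bound, replacing its training error term by a multiaccuracy error that can be made negligible. The discrepancy term remains, and a shift in irrelevant features can make it large.

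Bhattacharjee, Rittler, and Chaudhuri \cite{BRC24} study transfer through an unknown feature map, such as a coordinate projection. Under margin conditions, they show that training data alone suffice in the large-sample limit if every map that preserves the training task also transfers. Park, Frans, and Abbeel \cite{PFA26} obtain OOD generalization by assuming that the ground truth is the unique sparsest function consistent with the whole training region. These results concern identifiability, whereas we ask for the number of samples, and make no assumption about margins or about the influence of individual features. Other approaches to spurious correlation use several training environments \cite{ABGL19,ZLH26} or group labels \cite{SKHL20}. Our learner has neither, and sees no test data.

Several of our tools are borrowed. The leakage condition is Doeblin's minorization condition \cite{MS23}, whose logarithmic form is the maximal cost leakage of Issa, Wagner, and Kamath \cite{IWK20}. Worst-case error over the values of a spurious feature appears, for example, in \cite{KL21}. Our rule for combining pairs of guesses is the double-masking idea of Xiang, Mahloujifar, and Mittal \cite{XMM22}, which was designed to defend against adversarial patches. Testing a feature by resampling it is standard \cite{Bre01,CFJL18}, as are selecting variables by exponential weights \cite{AL14} and exploiting the convexity of squared loss \cite{LBW98}. The lower bounds use the rare-region device of \cite{EHKV89} and Shamir's secret sharing \cite{Sha79}. To our knowledge, the rate $e^{\Theta(\sqrt{k\ell}+\ell)}$, the recursion that attains it, and the separation from feature selection are new.

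\section{Preliminaries}

\paragraph{Notation.}
Inputs lie in $\X^n$, where $\X$ is a standard Borel space, and we make the usual measurability assumptions on hypothesis classes. The labeled training and test distributions are $\D$ and $\D'$. For $S\subseteq[n]$, the distributions of $x_S$ under them are $\D_S$ and $\D'_S$. We put $\err_\D(h):=\Pr_{(x,y)\sim\D}[h(x)\ne y]$. Given a base class $\cH_k$ of functions $\X^k\to\{0,1\}$, the sparse class $\hat\cH_k$ is obtained by applying its members to ordered lists of $k$ distinct features. Throughout, $d$ is an upper bound on $\VCdim(\cH_k)$. We call $f$ the \emph{ground truth} if $y=f(x)$ under both $\D$ and $\D'$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

We use two known results.

\begin{theorem}[Hanneke \cite{Han16}]\label{thm:hanneke}
For any class of VC-dimension at most $d$ there is a learner that, given $O((d+\log(1/\delta))/\eta)$ independent samples labeled by a member of the class, outputs a classifier of error at most $\eta$ with probability at least $1-\delta$.
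\end{theorem}

\begin{theorem}[Li, Long, and Srinivasan \cite{LLS01}]\label{thm:lls}
For any class of VC-dimension $V$ and any labeled distribution, $O((V\log(2/\eta)+\log(1/\delta))/\eta)$ samples suffice for the following. With probability at least $1-\delta$, the true and empirical errors of every $g$ in the class satisfy $\err(g)\le2\,\widehat{\err}(g)+\eta$ and $\widehat{\err}(g)\le2\err(g)+\eta$.
\end{theorem}

\subsection{Shifting between Distributions}

As in \cite{ALL26}, overlap is measured by the weight ratio of \cite{BSU12},
\[
\rho_{\D_S,\D'_S}(\epsilon):=\inf_{E:\ \D'_S(E)\ge\epsilon}\frac{\D_S(E)}{\D'_S(E)}.
\]
We use it only through the immediate implication
\begin{equation}\label{eq:transfer}
\rho_{\D_S,\D'_S}(\epsilon)\ge r\quad\Longrightarrow\quad \D'_S(E)\le\max\{\epsilon,\ \D_S(E)/r\}\ \text{ for every event }E.
\end{equation}
The next definition concerns only the training distribution. The sparsity $k$ is regarded as fixed.

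\begin{definition}[Leakage]
$\D$ is \emph{$\ell$-leaky outside $S$} if, for every $B\subseteq[n]\setminus S$ with $|B|\le k$, there is a distribution $\nu_B$ on $\X^B$ such that, almost surely,
\[
\Pr_\D[x_B\in E\mid x_S,y]\ \ge\ e^{-\ell}\,\nu_B(E)\qquad\text{for every event }E.
\]
\end{definition}

For example, let $S=\Feat(f)$ for a ground truth $f$. If the background of a photo is drawn at random, independently of the animal, one time in ten, then we can take $\ell=\ln 10$ however many pixels the background has. If $\X=\{0,1\}$ and each bit takes each value with probability at least $\alpha$ given the other bits, then we can take $\nu_B$ uniform and $\ell=k\ln(1/2\alpha)$. Every distribution of full support on a finite space has finite leakage.

To handle all test distributions at once, we charge a classifier for an example whenever \emph{some} setting of the other features would fool it.

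\begin{definition}[Robust error]
An event $E\subseteq\X^S\times\{0,1\}$ is an \emph{exceptional set} for $h$ if $h(z)=y$ for all $z\in\X^n$ and $y\in\{0,1\}$ with $(z_S,y)\notin E$. Let $\rob_S(h)$ be the minimum of $\Pr_\D[(x_S,y)\in E]$ over exceptional sets $E$.
\end{definition}

The minimum exists because exceptional sets are closed under countable intersections. We always have $\err_\D(h)\le\rob_S(h)$, with equality if $\Feat(h)\subseteq S$. We need two ways to combine classifiers without knowing $S$. The second is double masking \cite{XMM22}.

\begin{lemma}\label{lem:combine}
\begin{enumerate}[(a)]
\item If at least $3M/4$ of $h_1,\dots,h_M$ satisfy $\rob_S(h_i)\le\alpha$, then their majority vote $h$ satisfies $\rob_S(h)\le3\alpha$.
\item From any symmetric array of classifiers $h_{ij}=h_{ji}$, where $i,j\in[N]$, one can form a classifier $h$, whose value at $z$ is determined by the values $h_{ij}(z)$, such that $\rob_S(h)\le\min_i\sum_j\rob_S(h_{ij})$ for every $S$.
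\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G$ be the set of indices with $\rob_S(h_i)\le\alpha$, and fix an optimal exceptional set for each. By Markov's inequality, $(x_S,y)$ lies in at least $|G|/3$ of these sets with probability at most $3\alpha$. Otherwise, more than $2|G|/3\ge M/2$ of the classifiers output $y$ on every $z$ with $z_S=x_S$.

(b) Call row $i$ \emph{unanimous} at $z$ if $h_{ij}(z)$ is the same for all $j$. Two unanimous rows $i,i'$ have the same value, since both contain $h_{ii'}(z)$. Let $h(z)$ be this value, or $0$ if no row is unanimous. Then for each $i$, a union of exceptional sets for $h_{i1},\dots,h_{iN}$ is exceptional for $h$.
\end{proof}

\section{Sparse Hypotheses}

We begin with a technical lemma. Think of $g$ as an accurate classifier, $T$ as a set of suspect features that contains all its irrelevant inputs, and $\cA$ as the sets of suspects that we allow ourselves to overwrite in one round. The lemma overwrites sets from $\cA$ until the remaining irrelevant suspects no longer form such a set. Its proof is in Appendix~\ref{app:prune}.

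\begin{lemma}[Pruning]\label{lem:prune}
There is a randomized procedure \Prune{} whose inputs are parameters $k\ge1$, $\ell\ge0$, $\eta\in(0,1]$, $\delta\in(0,1/2]$, a classifier $g$, a set $T$ of at most $k$ features, and a family $\cA$ of nonempty subsets of $T$. It draws $O(e^{2\ell}k\log(k/\delta)/\eta)$ samples from $\D$, and outputs
\[
M:=\lceil64e^{2\ell}k\ln(2e/\delta)\rceil
\]
pairs $(g_i,T_i)$. Here $T_i\subseteq T$, the set $T\setminus T_i$ is a union of members of $\cA$, and $g_i$ is a classifier with $\Feat(g_i)\subseteq\Feat(g)\setminus(T\setminus T_i)$.

Suppose that $\D$ is $\ell$-leaky outside $S$, that $\Feat(g)\subseteq S\cup T$, and that $\err_\D(g)\le\eta$. Suppose also that every collection of pairwise disjoint members of $\cA$ has size at most $t$. Then with probability at least $1-\delta$,
\begin{enumerate}[(i)]
\item $\err_\D(g_i)\le272\,e^{2\ell t}\eta$ for every $i$, and
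\item $T_i\setminus S\notin\cA$ for at least $3M/4$ values of $i$.
\end{enumerate}
\end{lemma}

Taking $\cA$ to contain all nonempty subsets of $T$ eliminates the irrelevant inputs at a cost of $e^{2k\ell}$. The next theorem replaces the exponent by roughly its square root. Write
\[
\Gamma(u):=\exp\!\big(9+6\ell+55\sqrt{u\ell}\big).
\]

\begin{theorem}[Repairing a classifier]\label{thm:repair}
Let $k\ge1$, $\ell\ge0$, $\eta\in(0,1]$, and $\delta\in(0,1/2]$. For each real $u\in(0,k]$ there is a procedure $\Repair_u$ that takes a classifier $g$ and a set $T$ of at most $u$ features, draws at most
\[
Ce^{C\sqrt{u\ell}}\cdot\frac{e^{2\ell}k\ln(k/\delta)}{\eta}
\]
samples from $\D$, and outputs a classifier $h$ with $\Feat(h)\subseteq\Feat(g)$. If $\D$ is $\ell$-leaky outside $S$, $\Feat(g)\subseteq S\cup T$, and $\err_\D(g)\le\eta$, then with probability at least $1-\delta$,
\[
\rob_S(h)\le\Gamma(u)\,\eta.
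\]
\end{theorem}

\begin{proof}
Put $\omega:=\sqrt{u\ell}$. There are two base cases, and a recursive case that halves $u$. Note that the outputs of \Prune{} on $(g,T)$ satisfy $\Feat(g_i)\subseteq S\cup T_i$.

\medskip\noindent\emph{Case 1: $\omega\le1$.}
Run \Prune{} with $\cA$ consisting of all nonempty subsets of $T$, so that we can take $t=u$. Output the majority of the $g_i$. With probability at least $1-\delta$, three quarters of the $g_i$ depend only on $S$ and have error at most $272e^2\eta$. Then Lemma~\ref{lem:combine}(a) gives $\rob_S(h)\le816e^2\eta\le e^9\eta$.

\medskip\noindent\emph{Case 2: $\omega>1$ and $u<256\ell$.}
Here $u<16\omega$, and we can afford to guess $T\setminus S$ exactly. For each unordered pair $R,R'$ of subsets of $T$, possibly equal, let $\cA$ consist of the nonempty unions of the three disjoint sets
\[
R\cap R',\qquad R\setminus R',\qquad R'\setminus R.
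\]
We can take $t=3$. Run \Prune{} with failure probability $2^{-u}\delta$, and let $h_{RR'}$ be the majority of its outputs. All runs share one batch of samples. Combine the $h_{RR'}$ by Lemma~\ref{lem:combine}(b).

Consider the row $R=T\setminus S$. With probability at least $1-\delta$, all of the at most $2^u$ runs in this row succeed. In such a run, $T\setminus T_i$ is a union of some of the three sets, and hence so is $T_i\setminus S=R\cap T_i$. Thus $T_i\setminus S\notin\cA$ forces $T_i\subseteq S$. As in Case 1, $\rob_S(h_{RR'})\le816e^{6\ell}\eta$. Therefore
\[
\rob_S(h)\le2^u\cdot816e^{6\ell}\eta\le e^{7+6\ell+12\omega}\eta\le\Gamma(u)\eta.
\]

\medskip\noindent\emph{Case 3: $\omega>1$ and $u\ge256\ell$.}
Let $s:=\lceil\omega\rceil\le2\omega$, so that $8s\le16\omega\le u$. Run \Prune{} with failure probability $\delta/2$, and with $\cA$ consisting of the subsets of $T$ of size greater than $s$. We can take $t=u/s$, and then $\ell t\le\omega$. Let $M$ be the number of outputs, and set
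\[
N:=\binom{8s}{s}\le(8e)^s\le e^{7\omega},\qquad
\eta':=\min\{1,272e^{2\omega}\eta\},\qquad
\delta':=\frac{\delta}{2MN}.
\]
Partition each $T_i$ into $8s$ groups, possibly empty, each of size at most $\lceil u/(8s)\rceil\le u/(4s)$. For $s$-element sets $J,J'\subseteq[8s]$, let $T_{i,JJ'}$ be the union of the groups indexed by $J\cup J'$. It has at most $u/2$ elements. For each $i$ and each unordered pair $J,J'$, possibly equal, run $\Repair_{u/2}$ on $(g_i,T_{i,JJ'})$ with parameters $\eta',\delta'$, and call the result $h_{i,JJ'}$. All these runs share one fresh batch of samples. For each $i$, combine the array $(h_{i,JJ'})$ into a classifier $h_i$ by Lemma~\ref{lem:combine}(b). Output the majority $h$ of the $h_i$.

Condition on a successful outcome of \Prune. Then every $g_i$ has error at most $\eta'$, and three quarters of the indices $i$ satisfy $|T_i\setminus S|\le s$. For each such $i$, choose $J_i$ whose groups cover $T_i\setminus S$. Then $\Feat(g_i)\subseteq S\cup T_{i,J_iJ'}$ for \emph{every} $J'$, so the inductive hypothesis applies to the whole row $J_i$. These rows contain at most $MN$ runs in total, which all succeed with probability at least $1-\delta/2$. In that event, Lemma~\ref{lem:combine} gives
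\[
\rob_S(h)\le3N\,\Gamma(u/2)\,\eta'\le816e^{9\omega}\,\Gamma(u/2)\,\eta\le e^{16\omega}\,\Gamma(u/2)\,\eta\le\Gamma(u)\,\eta.
\]
The last two steps use $816\le e^{7\omega}$ and $16+55/\sqrt2\le55$.

\medskip\noindent\emph{Counting samples.}
Measure the sample size in units of $e^{2\ell}k\ln(k/\delta)/\eta$, and let $\Sigma(u)\ge1$ bound it for all $\eta,\delta$. We can take $\Sigma(u)=O(1)$ in Case 1 and $\Sigma(u)=O(1+u)=O(\omega)$ in Case 2. In Case 3 we have $\eta'\ge\eta$ and $\ell\le\omega$, and
\[
\ln(k/\delta')=\ln(k/\delta)+\ln(2M)+\ln N=O(\omega)\ln(k/\delta).
\]
So we can take $\Sigma(u)=O(1)+O(\omega)\Sigma(u/2)\le e^{O(\omega)}\Sigma(u/2)$, since $\omega>1$. The value of $\omega$ shrinks by a factor $\sqrt2$ at each level, and therefore $\Sigma(u)\le Ce^{C\omega}$.
\end{proof}

We can now prove the main theorem. Part (a) is the new guarantee. Part (b) says that the guarantee of \cite{ALL26} is retained for every training distribution.

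\begin{theorem}[Main theorem]\label{thm:main}
Let $\VCdim(\cH_k)\le d$, and let $\ell\ge0$, $\epsilon,r\in(0,1]$, and $\delta\in(0,1/2]$. There is a learner that, given these parameters and
\[
m\ \ge\ C\,e^{C(\sqrt{k\ell}+\ell)}\cdot\frac{d+k\log(n/\delta)}{r\epsilon}
\]
samples from a distribution $\D$ with ground truth $f\in\hat\cH_k$, outputs a classifier $h$ with $|\Feat(h)|\le k$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}[(a)]
\item If $\D$ is $\ell$-leaky outside $S:=\Feat(f)$, then
\[
\Pr_{x\sim\D'}[h(x)=f(x)]\ge1-\epsilon
\]
for all $\D'$ with $\rho_{\D_S,\D'_S}(\epsilon)\ge r$.
\item Whatever the leakage of $\D$, the same inequality holds for all $\D'$ with $\rho_{\D_A,\D'_A}(\epsilon)\ge r$, where $A:=\Feat(f)\cup\Feat(h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta:=r\epsilon/(4\Gamma(k))$. The learner has three steps. Each uses fresh samples and fails with probability at most $\delta/3$.

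First, draw $O((d+\log(1/\delta))/\eta)$ samples. For each ordered list of $k$ features on which the labels can be fit by $\cH_k$, run the learner of Theorem~\ref{thm:hanneke} on those features. This yields at most $n^k$ candidates, and with probability at least $1-\delta/6$ the candidate for the true list has error at most $\eta/4$. Let $g$ be the candidate with the fewest mistakes on another $O(\log(n^k/\delta)/\eta)$ samples, and let $T$ be its set of $k$ features. By Chernoff and union bounds, with probability at least $1-\delta/6$ the true list's candidate has empirical error at most $\eta/2$, while every candidate of error above $\eta$ has empirical error above $\eta/2$. Hence $\err_\D(g)\le\eta$.

Second, run $\Repair_k$ on $(g,T)$ with parameters $\eta$ and $\delta/3$, obtaining $\tilde h$.

Third, test $\tilde h$ on $O(\log(1/\delta)/(r\epsilon))$ samples. Output $h=\tilde h$ if its empirical error is at most $r\epsilon/2$, and $h=g$ otherwise. By a Chernoff bound, with probability at least $1-\delta/3$ the test accepts if $\err_\D(\tilde h)\le r\epsilon/4$, and rejects if $\err_\D(\tilde h)>r\epsilon$.

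The total number of samples is as claimed. Suppose no step fails. Then $\err_\D(h)\le r\epsilon$ regardless of the leakage. The event $h(x)\ne f(x)$ depends only on $x_A$, so \eqref{eq:transfer} proves (b).

Under the assumption of (a), Theorem~\ref{thm:repair} gives $\rob_S(\tilde h)\le r\epsilon/4$, and so $h=\tilde h$. Let $E$ be an optimal exceptional set for $h$. Since $f$ depends only on $x_S$, we may define $F:=\{x_S:(x_S,f(x))\in E\}$. Then $\D_S(F)\le r\epsilon/4$, and $h(z)=f(z)$ for every $z$ with $z_S\notin F$. By \eqref{eq:transfer}, $\D'_S(F)\le\epsilon$.
\end{proof}

\paragraph{A matching lower bound.}
In the detector example of the introduction, one rare example can expose a spurious feature. To multiply the cost by $d+k\log n$, we let the ground truth label the rare examples by a second, secret rule. They then go unnoticed until the learner has seen enough of them to discover that rule. The bound holds even though the test distribution is fixed before the sample is drawn.

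\begin{theorem}\label{thm:lower}
Let $k\ge3$, $n\ge3k$, and $d\ge0$ be integers with $d+k\ln n\ge250$, and let $\ell\ge0$. There are a finite feature space $\X$ and a base class with $\VCdim(\cH_k)\le d$ such that the following holds. Let $r\in(0,1]$ and $\epsilon\in(0,1/8]$. For every learner that uses
\[
m\ \le\ e^{(\sqrt{k\ell}+\ell)/26}\cdot\frac{d+k\ln n}{5120\,r\epsilon}
\]
samples, there are distributions $\D,\D'$ with a ground truth $f\in\hat\cH_k$ such that $\D$ is $\ell$-leaky outside $S=\Feat(f)$ and $\rho_{\D_S,\D'_S}(\epsilon)\ge r$, but $\err_{\D'}(h)>\epsilon$ with probability greater than $1/5$.
\end{theorem}

\begin{proof}
\emph{Parameters.}
Let $k_0:=\lfloor(k-1)/2\rfloor$ and $k_1:=k-1-k_0$. Both are at least $k/4$. Set
\[
\sigma:=\max\{\sqrt{k_0\ell/10},\ \ell\},\qquad q:=\lfloor2e^\sigma\rfloor,\qquad\theta:=\frac{\ln(q/2)}{k_0},
\]
and let $p:=1-e^{-\theta}$ and $b:=\min\{k_0,\lfloor10k_0p\rfloor\}$. Since $0\le p\le\theta\le\sigma/k_0$, we have $b\theta\le\min\{\sigma,10\sigma^2/k_0\}\le\ell$. Consequently
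\begin{equation}\label{eq:params}
(1-p)^b\ge e^{-\ell},\qquad\tfrac12(1-p)^{k_0}=\frac1q,\qquad\Pr[\Bin(k_0,p)>b]\le\frac1{10}.
\end{equation}
The last inequality is trivial if $b=k_0$, and follows from Markov's inequality otherwise.

\medskip\noindent\emph{The class.}
Let $\X$ be the set of $2^d\times k_1$ tables with entries in $\mathbb Z_q$. We read a table as the bit $0$ if it is all zero and as $1$ otherwise, and we write the bit $1$ as some fixed nonzero table. The base class has one function for each $a\in[2^d]$:
\[
z_1\wedge\Big(z_2\vee\dots\vee z_{k_0+1}\vee\Big[\sum_{j=1}^{k_1}z_{k_0+1+j}(a,j)=0\Big]\Big).
\]
Thus its VC-dimension is at most $d$.

Call the first of the $n$ features the \emph{flag}, the next $k_0+b$ the \emph{detectors}, and the remaining ones the \emph{tables}. There are at least $n-k$ tables. A \emph{key} $\kappa$ consists of a row $a$ and a list of distinct tables $i_1,\dots,i_{k_1}$. Let $e_\kappa(x)$ indicate whether $\sum_jx_{i_j}(a,j)=0$. If the tables are uniformly random, then $e_\kappa=1$ with probability $1/q$. Moreover, these indicators are pairwise independent, since for two distinct keys each sum contains an entry that the other does not. The number of keys is $K\ge2^d(n-2k)^{k_1}$, and $n-2k\ge n/3\ge\sqrt n$, so
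\[
\ln K\ge(d+k\ln n)/8\ge40\ln2.
\]

\medskip\noindent\emph{The distributions.}
Choose a uniformly random key $\kappa$ and a uniformly random set $B$ of $b$ detectors. Let $G$ be the other $k_0$ detectors. The ground truth is
\[
f(x):=x_1\wedge\Big(\bigvee_{i\in G}x_i\vee e_\kappa(x)\Big),
\]
so $S$ consists of the flag, $G$, and the tables of $\kappa$.

Under $\D$, the flag is $1$ with probability $8r\epsilon$. If it is $0$, then $y=0$, all detectors are $0$, and the tables are uniform. If it is $1$, choose $y$ uniformly. The detectors are all $0$ if $y=0$, and are independent Bernoulli$(p)$ bits if $y=1$. Let $\xi$ indicate that $y=1$ and $x_G=0$. By \eqref{eq:params}, this has conditional probability $1/q$. Draw the tables uniformly subject to $e_\kappa(x)=\xi$. In all cases $y=f(x)$.

Given $(x_S,y)$, we have $x_B=0$ with probability at least $(1-p)^b\ge e^{-\ell}$, and the tables outside $\kappa$ are uniform and independent of $x_B$. Hence $\D$ is $\ell$-leaky outside $S$.

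The distribution $\D'$ differs in two ways. The flag is $1$ with probability $8\epsilon$. And when it is $1$, we replace $x_B$ by the zero string if $y=1$, and by a uniformly random string of weight $\min\{b,\Bin(k_0,p)\}$ if $y=0$. The law of $x_S$ given the flag is unchanged. Hence $\D_S\ge r\D'_S$, and the weight ratio is at least $r$.

\medskip\noindent\emph{The tables look random.}
Consider the experiment of drawing $\kappa$, $B$, the $m$ training examples, and one test example conditioned on having flag $1$. Compare it with an \emph{ideal} experiment, in which all tables are instead uniform.

Condition on $B$ and on all the flags, labels, and detectors. These have the same law in both experiments, and are independent of $\kappa$. Say that a key \emph{fits} if its indicator equals $\xi$ on every flagged example. Under uniform tables, each key fits with the same probability $\pi$, and these events are pairwise independent. The density of the real tables with respect to the ideal ones is the number of keys that fit, divided by $K\pi$. It has mean $1$ and variance at most $1/(K\pi)$. So the conditional total variation distance is at most $\frac12(K\pi)^{-1/2}$.

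Let $H$ be the entropy of a Bernoulli$(1/q)$ bit, in nats. Then $H\le\ln2$, and also $H\le(1+\ln q)/q\le2/\sqrt q\le2e^{-\sigma/2}$. Since $\sigma/2\ge(\sqrt{k\ell}+\ell)/26$, the bound on $m$ gives
\[
\E\ln(1/\pi)=(8r\epsilon m+1)H\le\frac{\ln K}{40}+\frac{\ln K}{40}.
\]
By Markov's inequality, $\pi\ge K^{-1/2}$ with probability at least $0.9$. So the laws of the $m+1$ labeled examples in the two experiments are within total variation distance $0.1+\frac12K^{-1/4}\le0.11$.

\medskip\noindent\emph{The ideal experiment is hopeless.}
In the ideal experiment, the training examples are independent of $B$, and hence of the test example. Given the test label, the string of test detectors has a permutation-invariant law, because $B$ is uniform. Its weight is $\Bin(k_0,p)$ for label $1$, and $\min\{b,\Bin(k_0,p)\}$ for label $0$. By \eqref{eq:params}, the two laws are within total variation distance $0.1$. So every learner errs on the test example with probability at least $0.45$.

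In the real experiment, the learner therefore errs with probability greater than $1/3$. It follows that its test error conditioned on flag $1$ exceeds $1/8$ with probability at least $(1/3-1/8)/(7/8)>1/5$. When this happens, $\err_{\D'}(h)>\epsilon$. Finally, fix $\kappa$ and $B$ so that this probability is at least its average.
\end{proof}

\paragraph{Why not discard the spurious features?}
The classifier of Theorem~\ref{thm:main} may still depend on irrelevant features. They are merely outvoted, for most values of the relevant ones. It is natural to ask for the tidier conclusion $\Feat(h)\subseteq\Feat(f)$, under which the condition of \cite{ALL26} would itself involve only $\Feat(f)$. The following claim, proved in Appendix~\ref{app:select}, shows that this would forfeit the square root.

\begin{claim}\label{cl:select}
Let $n=k+1$ and $\ell\in(0,1]$. There is a base class consisting of a single function with the following property. For every learner that uses $m\le e^{k\ell/16}/32-1$ samples, there is a distribution $\D$ with ground truth $f\in\hat\cH_k$, which is $\ell$-leaky outside $\Feat(f)$, such that with probability at least $1/32$ either $\Feat(h)\not\subseteq\Feat(f)$ or $\err_\D(h)>1/4$.
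\end{claim}

\section{Subspace Juntas}

A subspace junta is a function of the projection of $x\in\R^n$ onto a low-dimensional subspace. For such functions, \cite{ALL26} requires overlap on the span of the true and learned subspaces. Here the learned subspace cannot be dropped from the condition. In the following example the irrelevant direction is independent of the relevant one, so there is no leakage at all.

\begin{claim}\label{cl:subspace}
Let the training inputs be standard Gaussian in $\R^2$, and let the ground truth be $f_w(x)=\mathbf 1\{w\cdot x\ge0\}$ for a uniformly random unit vector $w$. Say that $h$ \emph{succeeds for $w$} if its error is below $1/2$ on every test distribution under which $w\cdot x$ is standard Gaussian. Then every learner with finitely many samples succeeds with probability $0$.
\end{claim}

\begin{proof}
Let $w'\ne\pm w$. Draw a standard Gaussian $Z$, and let $x$ solve $w\cdot x=Z$ and $w'\cdot x=-Z$. This test distribution is permitted for both $w$ and $w'$, and under it $f_w(x)\ne f_{w'}(x)$ almost surely. So no $h$ succeeds for both, and each $h$ succeeds for at most two unit vectors. But given a finite sample, $w$ is almost surely uniform on an arc of positive length.
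\end{proof}

Thus having distinguished features matters more for our guarantee than for that of \cite{ALL26}.

\section{Agnostic Generalization}

Theorem~\ref{thm:repair} does not assume a ground truth. So let $\D$ and $\D'$ now have arbitrary labels, and let $\opt:=\inf_{g\in\hat\cH_k}\err_\D(g)$. The agnostic bound of \cite{ALL26} is $(\opt+\lambda)/r+\epsilon$, where $\lambda=\err_\D(f^*)+\err_{\D'}(f^*)$ for a jointly optimal $f^*\in\hat\cH_k$. It assumes overlap on $\Feat(f^*)\cup\Feat(h)$. Taking $S=\Feat(f^*)$ below removes $\Feat(h)$.

\begin{theorem}\label{thm:agnostic}
With parameters as in Theorem~\ref{thm:main}, there is a learner that, given
\[
m\ \ge\ C\,e^{C(\sqrt{k\ell}+\ell)}\cdot\frac{d+k\log(n/\delta)}{r\epsilon}\log\frac{2}{r\epsilon}
\]
samples from a labeled distribution $\D$, outputs $h$ with $|\Feat(h)|\le k$. If $\D$ is $\ell$-leaky outside a set $S$, then with probability at least $1-\delta$,
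\[
\err_{\D'}(h)\le\frac{4\Gamma(k)\,\opt+\err_\D(f^*)+\err_{\D'}(f^*)}{r}+\epsilon
\]
for all labeled $\D'$ with $\rho_{\D_S,\D'_S}(\epsilon)\ge r$ and all classifiers $f^*$ with $\Feat(f^*)\subseteq S$.
\end{theorem}

\begin{proof}
Let $\eta_0:=r\epsilon/(3\Gamma(k))$. We have $\VCdim(\hat\cH_k)\le4d+10k\ln n$ by \cite[Corollary 1]{ALL26}. Apply Theorem~\ref{thm:lls} with parameters $\eta_0$ and $\delta/2$. Let $g\in\hat\cH_k$ minimize the empirical error, and put $\eta:=\min\{1,2\,\widehat\err(g)+\eta_0\}$. Then $\eta\ge\eta_0$, and with probability at least $1-\delta/2$,
\[
\err_\D(g)\le\eta\le4\,\opt+3\eta_0.
\]
Run $\Repair_k$ on $g$ and its features, with fresh samples and parameters $\eta$ and $\delta/2$. If it succeeds, its output has $\rob_S(h)\le4\Gamma(k)\opt+r\epsilon$.

Let $E$ be an optimal exceptional set for $h$, and let $F:=\{x_S:(x_S,f^*(x))\in E\}$. Then $\D_S(F)\le\rob_S(h)+\err_\D(f^*)$, and $h(z)=f^*(z)$ whenever $z_S\notin F$. By \eqref{eq:transfer},
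\[
\err_{\D'}(h)\le\D'_S(F)+\err_{\D'}(f^*)\le\frac{4\Gamma(k)\opt+\err_\D(f^*)}{r}+\epsilon+\err_{\D'}(f^*).
\]
The theorem follows because $r\le1$.
\end{proof}

No number of samples removes the large coefficient. Take the ideal experiment in the proof of Theorem~\ref{thm:lower}, with the flag always $1$. Let the base class consist of the OR of the first $k_0$ arguments, let $S=G$, and let $f^*$ be the OR of $x_G$. The leakage is at most $\ell$, we have $\D_S=\D'_S$, and $f^*$ has error $1/q$ under both distributions. Yet every learner has expected test error at least $0.45$ for some $B$. So any bound of the form $\Gamma\cdot(\opt+\lambda)+\epsilon$, valid for all $\epsilon$ and $\delta$, needs $\Gamma=\Omega(q)=\Omega(e^{(\sqrt{k\ell}+\ell)/13})$.

\section{Open Problems}

We have shown that overlap on the truly relevant features is enough for OOD generalization, at a price set by the spurious correlation in the training data. Several questions remain.

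\paragraph{The constant in the exponent.}
The constants in Theorems~\ref{thm:main} and~\ref{thm:lower} are far apart. For fixed $\ell$ and large $k$, what is the right coefficient of $\sqrt{k\ell}$?

\paragraph{Average-case leakage.}
Our condition must hold for almost every value of the relevant features, which rules out, for example, correlated Gaussians. What is the sample complexity under a bound on a R\'enyi mutual information instead?

\paragraph{Efficient algorithms.}
\Prune{} samples from a distribution on exponentially many plans. Can a black-box classifier be repaired in time polynomial in the number of samples?

\section{AI Disclosure}

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

\appendix

\section{\texorpdfstring{Proof of Lemma~\ref{lem:prune}}{Proof of Lemma 2}}\label{app:prune}

We overwrite a set of inputs in two different ways and average the two predictions. Under squared loss, this averaging gains enough to pay for sampling fluctuations. The following lemma makes that precise.

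\begin{lemma}\label{lem:row}
Let $c\in(0,1]$ and $\beta\in(0,1/8]$. Let $U,V,V'$ take values in $[0,1]$, where $V,V'$ are independent and identically distributed, and the law of $U$ is at least $c$ times the law of $V$. Then
\[
\ln\E\,e^{-\beta U^2}\ \le\ -c^2\beta\;\E\Big(\frac{V+V'}{2}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\mu:=\E V$ and $v:=\beta\,\E((V+V')/2)^2=\beta(\mu^2+\frac12\Var V)\le1/8$. The variable $X:=V^2-\mu^2$ has mean $\Var V$, and $|X|\le\min\{1,2|V-\mu|\}$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E\,e^{-\beta X}\le1-\beta\Var V+4\beta^2\Var V\le e^{-\frac12\beta\Var V}.
\]
Thus $\E\,e^{-\beta V^2}\le e^{-v}$. Since $\E[1-e^{-\beta U^2}]\ge c\,\E[1-e^{-\beta V^2}]$, we get $\E\,e^{-\beta U^2}\le1-c+ce^{-v}$. Finally, the function $v\mapsto-\ln(1-c+ce^{-v})$ vanishes at $0$, and on $[0,1/8]$ its derivative is
\[
\frac{c}{c+(1-c)e^v}\ge\frac{c}{2-c}\ge c^2.\qedhere
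\]
\end{proof}

We will also use the elementary bound
\begin{equation}\label{eq:mgf}
\E\,e^{-Z}\le1-(1-1/e)\,\E Z\le e^{-\E Z/2}\qquad\text{for }Z\in[0,1].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
\emph{The procedure.}
Set
\[
c:=e^{-\ell},\qquad\Lambda:=(8M/\delta)^2,\qquad Q:=k\ln\Lambda,\qquad m:=\lceil Q/\eta\rceil.
\]
Draw $M$ \emph{reference pairs} of inputs $(a^{i,0},a^{i,1})$, and $m$ \emph{validation examples} $(x^j,y^j)$, all independently from $\D$. Since $Q=O((1+\ell)k\log(k/\delta))$, the total $2M+m$ is as claimed.

A \emph{plan} is a map $\tau:T\to\{0,1,\dots,M\}$ such that, for each $i\ge1$, the set $\tau^{-1}(i)$ is empty or belongs to $\cA$. Its \emph{depth} $|\tau|$ is the number of these sets that are nonempty, so $|\tau|\le\min\{t,k\}$. Its \emph{live set} is $T_\tau:=\tau^{-1}(0)$. For $\zeta\in\{0,1\}^M$, let $x^{\tau,\zeta}$ be obtained from $x$ by overwriting the features in $\tau^{-1}(i)$ with those of $a^{i,\zeta_i}$, for every $i\ge1$. With $\zeta$ uniform, define
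\[
\phi_\tau(x):=\E_\zeta\,g(x^{\tau,\zeta}),\qquad
L(\tau):=\sum_{j=1}^m(\phi_\tau(x^j)-y^j)^2,\qquad
w(\tau):=\Lambda^{|\tau|}\exp\Big(-\frac{c^{2|\tau|}}{8}L(\tau)\Big).
\]
So each extra round of overwriting earns a reward of $\Lambda$, and has its loss judged more leniently.

Let $\cT_i$ be the set of plans with values in $\{0,\dots,i\}$. For each $i=0,\dots,M-1$, draw $\tau_i\in\cT_i$ with probability proportional to $w$, and output
\[
g_i:=\mathbf 1\{\phi_{\tau_i}\ge1/2\},\qquad T_i:=T_{\tau_i}.
\]
These outputs have the required form. Note that there are at most $(M+1)^k\le e^Q$ plans, and each has weight at most $e^Q$.

\medskip\noindent\emph{Proof of (i).}
The all-zero plan $\tau^0$ belongs to every $\cT_i$, and $L(\tau^0)$ is binomial with mean at most $m\eta\le2Q$. Let $\mathcal E$ be the event that $L(\tau^0)\le8Q$, or equivalently that $w(\tau^0)\ge e^{-Q}$. It fails with probability at most $e^{2(e-1)Q-8Q}\le e^{-Q}$.

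The plans of weight below $e^{-3Q}$ have total weight at most $e^{-2Q}$. So given $\mathcal E$, all the $\tau_i$ have weight at least $e^{-3Q}$, except with probability $Me^{-Q}$. This implies $L(\tau_i)\le32c^{-2t}Q$.

Now condition on the reference pairs, and let $\mathcal L(\tau):=\E_\D(\phi_\tau(x)-y)^2$. By \eqref{eq:mgf} and Markov's inequality, $L(\tau)<m\mathcal L(\tau)/2-2Q$ has probability at most $e^{-2Q}$ for each plan. So except with probability $e^{-Q}$, every plan has $m\mathcal L(\tau)\le2L(\tau)+4Q$. Altogether, except with probability $(M+2)e^{-Q}$, the event $\mathcal E$ holds and
\[
\err_\D(g_i)\le4\mathcal L(\tau_i)\le272\,c^{-2t}Q/m\le272\,e^{2\ell t}\eta\qquad\text{for all }i.
\]

\medskip\noindent\emph{Proof of (ii).}
Let $B:=T\setminus S$ and $\nu:=\nu_B$. Call a plan \emph{bad} if $T_\tau\cap B\in\cA$, and \emph{clean} if $T_\tau\cap B=\emptyset$. Let $\cF_i$ be generated by the first $i$ reference pairs and by all the pairs $(x^j_S,y^j)$. If $\tau\in\cT_i$ is clean, then $\phi_\tau$ depends only on $S$, so $w(\tau)$ is $\cF_i$-measurable. For $\tau\in\cT_i$ write $\bar w(\tau):=\E[w(\tau)\mid\cF_i]$, and define the $\cF_i$-measurable quantities
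\[
\Phi_i:=e^{-Q}+\sum_{\text{clean }\tau\in\cT_i}w(\tau),\qquad\qquad P_i:=\sum_{\text{bad }\tau\in\cT_i}\bar w(\tau).
\]
Then
\begin{equation}\label{eq:range}
e^{-Q}\le\Phi_0\le\Phi_1\le\dots\le\Phi_M\le e^{-Q}+e^{2Q}\le e^{3Q}.
\end{equation}
Call $i\in\{0,\dots,M-1\}$ \emph{risky} if $P_i>\Lambda^{-1/2}\Phi_i$. We will show that bad plans are rarely drawn at other indices, and that $\Phi$ grows too quickly at risky indices for there to be many of them.

On $\mathcal E$, the total weight of $\cT_i$ is at least $e^{-Q}$, and at least the total clean weight. Hence it is at least $\Phi_i/2$. Conditioning on $\cF_i$, we find
\begin{equation}\label{eq:safe}
\Pr[\mathcal E\text{ holds},\ i\text{ is not risky},\ \tau_i\text{ is bad}]\le\E\Big[\mathbf 1\{i\text{ is not risky}\}\frac{2P_i}{\Phi_i}\Big]\le2\Lambda^{-1/2}.
\end{equation}

Next, condition on $\cF_i$ and suppose that $i$ is risky. For a bad plan $\tau\in\cT_i$, let $\tau^+$ be obtained by sending $T_\tau\cap B$ to $i+1$. Then $\tau^+$ is a clean plan in $\cT_{i+1}$ of depth $|\tau|+1$, and the map $\tau\mapsto\tau^+$ is injective. Write $z:=a^{i+1,0}_B$ and $z':=a^{i+1,1}_B$. Since $\phi_\tau$ depends only on $S\cup B$,
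\[
\phi_{\tau^+}(x)=\tfrac12\big(\phi_\tau(x_S,z)+\phi_\tau(x_S,z')\big).
\]
In particular, $w(\tau^+)$ is now a function of $(z,z')$ alone. Let $\E_\nu$ denote expectation when $z,z'$ are drawn independently from $\nu$, rather than from their true law. For each validation example, apply Lemma~\ref{lem:row} with $\beta=c^{2|\tau|}/8$ and
\[
U=|\phi_\tau(x^j_S,x^j_B)-y^j|,\qquad V=|\phi_\tau(x^j_S,z)-y^j|,\qquad V'=|\phi_\tau(x^j_S,z')-y^j|.
\]
The leakage condition says that the law of $U$ is at least $c$ times that of $V$. Also $(V+V')/2=|\phi_{\tau^+}(x^j)-y^j|$, because $y^j\in\{0,1\}$ and $\phi_\tau$ takes values in $[0,1]$. The $x^j_B$ are independent given $\cF_i$, so summing over $j$ yields
\begin{equation}\label{eq:reward}
\E_\nu\ln w(\tau^+)\ \ge\ \ln\Lambda+\ln\bar w(\tau).
\end{equation}
Let $\Psi(z,z'):=\ln\sum_{\text{bad }\tau\in\cT_i}w(\tau^+)$. By concavity of the logarithm and \eqref{eq:reward},
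\[
\E_\nu\Psi\ \ge\ \ln P_i+\sum_{\text{bad }\tau\in\cT_i}\frac{\bar w(\tau)}{P_i}\,\E_\nu\ln\frac{w(\tau^+)}{\bar w(\tau)}\ \ge\ \ln P_i+\ln\Lambda\ \ge\ \ln\Phi_i+\tfrac12\ln\Lambda.
\]
We always have $\ln(\Phi_{i+1}/\Phi_i)\ge\max\{0,\Psi-\ln\Phi_i\}$. The pair $(z,z')$ is independent of $\cF_i$, and by the leakage condition its true law is at least $c^2\,\nu\times\nu$. Therefore
\[
\E[\ln(\Phi_{i+1}/\Phi_i)\mid\cF_i]\ \ge\ c^2\,\E_\nu\max\{0,\Psi-\ln\Phi_i\}\ \ge\ \tfrac12c^2\ln\Lambda\qquad\text{whenever $i$ is risky}.
\]

Let $Z_i:=\ln(\Phi_{i+1}/\Phi_i)/(4Q)$ and $\mu_i:=\E[Z_i\mid\cF_i]$. We have just shown that $\mu_i\ge c^2/(8k)$ at each risky index. By \eqref{eq:range}, the $Z_i$ are nonnegative and sum to at most $1$. Applying \eqref{eq:mgf} conditionally at each step gives $\E\exp(\sum_i(\mu_i/2-Z_i))\le1$. So by Markov's inequality, with probability at least $1-\delta/2$ we have $\sum_i\mu_i\le2\ln(2e/\delta)$. In that event the number of risky indices is at most
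\[
16c^{-2}k\ln(2e/\delta)\le M/4.
\]
If $\tau_i$ is not bad, then $T_i\setminus S\notin\cA$. Summing \eqref{eq:safe} over $i$, we conclude that (i) and (ii) both hold except with probability
\[
(M+2)e^{-Q}+2M\Lambda^{-1/2}+\frac\delta2\ \le\ 4M\Lambda^{-1/2}+\frac\delta2\ =\ \delta.\qedhere
\]
\end{proof}

\section{\texorpdfstring{Proof of Claim~\ref{cl:select}}{Proof of Claim 1}}\label{app:select}

\begin{proof}
Let $p:=1-e^{-\ell}\ge\ell/2$ and $t:=\lceil kp/2\rceil\le k$. Let $\mathbb F$ be a prime field with more than $k+1$ elements, and let $\X:=\mathbb F^2\cup\{\bot\}$. To draw an input, choose a uniform secret $s\in\{0,1\}$ and a uniform polynomial $P$ of degree less than $t$ with $P(0)=s$. Independently for each $i\in[k+1]$, let $x_i$ be the share $(i,P(i))$ with probability $p$, and $\bot$ otherwise. Any $t$ shares determine $s$, while fewer than $t$ shares are independent of $s$ \cite{Sha79}.

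The single base function outputs $1$ exactly when its arguments other than $\bot$ have at least $t$ distinct first coordinates, and lie on the graph of a polynomial of degree less than $t$ with constant term $1$. It is symmetric and nonconstant, so it depends on all $k$ arguments. Choose $j\in[k+1]$ uniformly, and let the ground truth $f_j$ apply this function to all features but $j$. Since $x_j=\bot$ with probability $e^{-\ell}$, independently of the other features, the distribution is $\ell$-leaky outside $\Feat(f_j)$. By a Chernoff bound,
\[
\Pr[f_j(x)\ne s]\le\Pr[\Bin(k,p)<kp/2]\le e^{-kp/8}\le e^{-k\ell/16}\le\frac{1}{32(m+1)}.
\]

Suppose first that the learner is given examples labeled by $s$ instead of $f_j(x)$. Then its output $h$ is independent of $j$. If $|\Feat(h)|>k/8$, then $j\in\Feat(h)$ with probability at least $k/(8(k+1))\ge1/16$. If $|\Feat(h)|\le k/8$, then on a fresh input $h$ sees at most $kp/8\le t/4$ shares in expectation, and so fewer than $t$ shares with probability at least $3/4$. Hence it disagrees with $s$ with probability at least $3/8$, and with $f_j$ with probability greater than $1/4$. Either way, the learner fails with probability at least $1/16$.

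The two labelings of the sample coincide except with probability $1/32$. So with the true labels the learner fails with probability at least $1/32$, on average over $j$ and hence for some $j$.
\end{proof}

\end{document}
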